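\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\SU}{\mathbf{SU}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\Gr}{\operatorname{Gr}}
\newcommand{\hh}{\mathfrak{h}}
\newcommand{\Fs}{\mathcal{F}_\sigma}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Lower Bounds for the Construction of Quantum Splines}
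\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Lue, and Tran construct quantum splines in $\SU(N)$ as subsequential limits of a fourth-order gradient flow. We prove three worst-case lower bounds that limit how effective such a construction can be made. Each holds for every penalization parameter $\sigma>0$, with a single unitary target and the natural boundary condition at the final time. First, for $N\ge18$ there are data, with arbitrarily small initial Hamiltonian, and an open set of initial curves from which the flow converges to the unique optimal spline, although every energy-decreasing path to that spline has $L^2$-length at least $c(\sigma)2^{N/9}$. Second, for $N\ge36$ there are data and an open set of initial curves for which the flow converges no faster than $t^{-1/(2k-2)}$, where $k=\lfloor N/18\rfloor^2$. Third, for initial Hamiltonians of size polynomial in $N$, it is NP-hard to approximate the optimal energy within some factor $1+\eta(\sigma)$. The first two bounds follow from a universality theorem: up to rescaling and an arbitrarily small error, every smooth function on a torus is the reduced energy of a one-target problem in some $\SU(N)$.
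\end{abstract}

\tableofcontents

\section{Introduction}

A quantum spline, in the sense of Brody, Holm, and Meier \cite{BHM12}, is a quantum evolution that passes near prescribed targets while its Hamiltonian changes as little as possible. The targets in \cite{BHM12} are pure states. We follow the formulation of Lin, Lue, and Tran \cite{LLT26}, in which they belong to $\SU(N)$, and we need only one target.

Let $\hh$ be the space of traceless Hermitian $N\times N$ matrices, let $|A|=(\tr A^*A)^{1/2}$, and let $d$ be the distance of the induced bi-invariant metric on $\SU(N)$. The data are an initial Hamiltonian $H_0\in\hh$, a target $p\in\SU(N)$, and a number $\sigma>0$. Among the solutions of
\begin{equation}\label{eq:schr}
U_x=-\ii HU\quad\text{on }[0,1],\qquad U(0)=\Id,\qquad H(0)=H_0,
\end{equation}
with $H\in W^{1,2}([0,1];\hh)$, the quantum splines are the critical points of
\begin{equation}\label{eq:J}
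\mathcal J=\frac12\int_0^1|H_x|^2\,dx+\frac1{2\sigma^2}\,d^2(U(1),p).
\end{equation}
We call a minimizer an \emph{optimal} spline. Since $|H_x|$ is the norm of the covariant acceleration $D_xU_x$, these curves are Riemannian cubics \cite{NHP89}.

The main theorem of \cite{LLT26}, which builds on \cite{LT26}, provides global solutions of a gradient flow for this problem and shows that they approach an equilibrium along a sequence of times. The flow is proposed there as a way of computing quantum splines. The theorem gives no bound on the distance travelled, no rate of convergence, and no estimate of the limiting energy in terms of the optimal one.

In this article, we prove a lower bound in each of these three directions, for every $\sigma>0$.
\begin{itemize}
\item For $N\ge18$, a sublevel set of the energy can contain no critical point other than the optimal spline, and yet contain curves from which every path to that spline inside the set has length at least $c(\sigma)2^{N/9}$ (Theorem \ref{thm:length}). Since this is a property of the energy, it applies to every continuous descent method, whatever metric defines the gradient.
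\item For $N\ge36$, the flow can converge to the optimal spline no faster than $t^{-1/(2k-2)}$, $k=\lfloor N/18\rfloor^2$, from an open set of initial curves (Theorem \ref{thm:rate}). Thus no algebraic rate is valid in all dimensions.
\item Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm approximates the optimal energy within a certain constant factor (Theorem \ref{thm:hard}).
\end{itemize}
In the first two statements $H_0$ can be arbitrarily small, although the optimal splines are explicit for $H_0=0$ (Remark \ref{rem:explicit}). In the third, $H_0$ is a diagonal matrix with entries of size at most $N^2$.

The examples come from the following mechanism. If $H_0=0$ and $p\ne\Id$ is central, the optimal splines form a Grassmannian of orthogonal projections $P$. After a small perturbation of the data, the energy along this Grassmannian is, to leading order, a positive multiple of
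\begin{equation}\label{eq:model}
|[\Lambda,P]|^2+\tr(BP)
\end{equation}
plus a constant, where the Hermitian matrices $\Lambda$ and $B$ are at our disposal. We show that \eqref{eq:model} can enforce the relation $u''=uu'$ between three phases at the cost of nine dimensions. Repeated multiplication produces arbitrary trigonometric polynomials (Theorem \ref{thm:univ}), and repeated squaring produces an exponentially long valley.

We are not aware of earlier lower bounds of these kinds for quantum splines or Riemannian cubics. For the gradient flow of the gate fidelity on the unitary group itself, with no cost on $H_x$, Chakrabarti, Wu, and Rabitz \cite{CWR07} found convergence times logarithmic in $N$ away from exceptional initial points. Path lengths of gradient flows under convexity-type assumptions are studied in \cite{GBR21}. The real version of \eqref{eq:model} arises in quantum embedding methods \cite{ACFLN26}. Lai, Lim, and Ye \cite{LLY24} proved that optimizing general quadratic functions on Grassmannians is NP-hard; Theorem \ref{thm:hard} concerns the specific energy \eqref{eq:J} and excludes a fixed relative accuracy.

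Several ideas in the proofs come from other subjects. The Grassmannian of minimal geodesics is the one in Bott's proof of the periodicity theorem \cite[\S23]{Milnor63}. Repeated angle doubling underlies Nesterov's Chebyshev--Rosenbrock function, whose descent paths were analyzed by Jarre \cite{Jarre13}. Encoding arithmetic by geometric constraints is the method of the universality theorems for linkages \cite{KM02} and quiver Grassmannians \cite{Reineke13}. Couplings are generated by second-order perturbation in the gadgets of \cite{KKR06}. Slowly converging solutions near degenerate critical points were constructed for other geometric equations in \cite{AS88,CCR15}. Our task is to realize these phenomena when the metric is fixed and only the two matrices $H_0$ and $p$ may be chosen.

\section{Lower Bounds via Reduction of the Energy}\label{sec:setting}

We first recall the flow of \cite{LLT26} for one target. The distance in \eqref{eq:J} is represented by an auxiliary curve $V$. Let $\mathcal X\subset W^{2,2}\times W^{1,2}$ be the Hilbert manifold of pairs $z=(U,V)$ of curves $[0,1]\to\SU(N)$ such that $U$ is as in \eqref{eq:schr}, $V(0)=p$, and $V(1)=U(1)$. Set
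\[
\Fs(U,V)=\frac12\int_0^1|D_xU_x|^2\,dx+\frac1{2\sigma^2}\int_0^1|V_x|^2\,dx .
\]
Minimizing over $V$ gives $\mathcal J$, so $\min\Fs=\min\mathcal J$. The flow is the evolution in $\mathcal X$ given by
\begin{equation}\label{eq:flow}
\begin{cases}
U_t=-D_x^3U_x-R(D_xU_x,U_x)U_x=(\ii H_{xxx}-[H,H_{xx}])U,\\
V_t=\sigma^2D_xV_x,\\
D_xU_x=0\quad\text{and}\quad D_x^2U_x=\sigma^{-2}V_x\qquad\text{at }x=1.
\end{cases}
\end{equation}
Of the two terminal conditions considered in \cite{LLT26}, this is the natural one for \eqref{eq:J}.

By \cite[Theorem 2.1]{LLT26}, every smooth initial datum satisfying the compatibility conditions of order $0$ gives rise to a global classical solution of \eqref{eq:flow}, which is smooth for $t>0$ and continuous in $C^4\times C^2$ up to $t=0$. Below, a \emph{solution} is a global solution with this regularity. The compatibility conditions hold whenever $H$ and $V$ are constant near each endpoint. Smooth pairs of this kind are dense in $\mathcal X$, so every nonempty open subset of $\mathcal X$ contains initial data of solutions.

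Along a solution, integration by parts gives
\[
d\Fs[\delta U,\delta V]=-\langle U_t,\delta U\rangle_{L^2}-\sigma^{-4}\langle V_t,\delta V\rangle_{L^2}.
\]
Writing $\mathcal D(t)=\|U_t\|_{L^2}^2+\sigma^{-4}\|V_t\|_{L^2}^2$, we therefore have
\begin{equation}\label{eq:diss}
\frac{d}{dt}\Fs=-\mathcal D,\qquad \|d\Fs\|^2\le C(\sigma)\,\mathcal D .
\end{equation}

The next definition says what it means for a function of few variables to describe an entire sublevel set. A quadratic form is called \emph{coercive} if it is bounded below by a positive multiple of the squared norm.

\begin{definition}[Reductions]\label{def:red}
Let $F$ be a continuous function on a Hilbert manifold, smooth on $\Omega=\{F<E\}$. A \emph{reduction} of $F$ below the level $E$ consists of a manifold $Z$ and smooth maps $\Pi:\Omega\to Z$ and $\Gamma:Z\to\Omega$ with $\Pi\circ\Gamma=\operatorname{id}$, such that, for $f=F\circ\Gamma$:
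\begin{itemize}
\item[(R1)] $F\ge f\circ\Pi$ on $\Omega$;
\item[(R2)] every critical point of $F$ in $\Omega$ lies in $\Gamma(Z)$;
\item[(R3)] at each point of $\Gamma(Z)$, the Hessian of $F-f\circ\Pi$ is coercive on $\ker d\Pi$.
\end{itemize}
We then say that $F$ \emph{reduces to} $f$.
\end{definition}

By (R1), we have $dF=d(f\circ\Pi)$ on $\Gamma(Z)$. Hence $\Gamma$ maps the critical points of $f$ bijectively onto those of $F$ in $\Omega$, and it maps global minimizers to global minimizers.

\begin{definition}[Addition chains]
An \emph{addition chain} of length $\ell$ in $\Z^n$ is a sequence $m_1,\dots,m_\ell$ in which $m_1,\dots,m_n$ is the standard basis and, for each $j>n$, we have $m_j=m_{j'}+m_{j''}$ with specified indices $j',j''<j$, possibly equal. For complex coefficients $\omega=(\omega_{lj})_{l<j}$, put
\[
f_\omega(\theta)=\re\sum_{l<j}\omega_{lj}\,e^{\ii(m_j-m_l)\cdot\theta},\qquad\theta\in\T^n=(\R/2\pi\Z)^n .
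\]
\end{definition}

Up to an additive constant, every real trigonometric polynomial equals $f_\omega$ for some chain. We now state the three lower bounds, followed by the universality theorem.

\begin{theorem}[Exponentially long descent]\label{thm:length}
For every $\sigma>0$ there is $\kappa=\kappa(\sigma)>0$ with the following property. Let $N\ge18$ and $\ell=\lfloor N/9\rfloor$. There exist an arbitrarily small $H_0\in\hh$, a target $p\in\SU(N)$, a sublevel set $\Omega=\{\Fs<E\}$, and a nonempty open set $\mathcal O\subset\Omega$ such that:
\begin{itemize}
\item[(i)] The only critical point in $\Omega$ is the unique minimizer $z_*=(U_*,V_*)$ of $\Fs$, and every solution starting in $\Omega$ converges to $z_*$ in $\mathcal X$. Moreover, $\|U-U_*\|_{L^2}<10$ on $\mathcal O$.
\item[(ii)] If $z^0,\dots,z^J\in\Omega$ satisfy $z^0\in\mathcal O$, $z^J=z_*$, and $\|U^l-U^{l-1}\|_{L^2}\le\kappa$ for all $l$, then $J\ge2^{\ell-1}$.
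\item[(iii)] The $U$-component of every continuous path in $\Omega$ from $\mathcal O$ to $z_*$ has $L^2$-length at least $\kappa(2^{\ell-1}-1)$. In particular, every solution starting in $\mathcal O$ satisfies
\[
\int_0^\infty\|U_t\|_{L^2}\,dt\ge\kappa\,(2^{\ell-1}-1).
\]
\end{itemize}
\end{theorem}

\begin{theorem}[Slow convergence]\label{thm:rate}
Let $\sigma>0$, $N\ge36$, and $k=\lfloor N/18\rfloor^2$. There exist an arbitrarily small $H_0\in\hh$, a target $p\in\SU(N)$, and a nonempty open set $\mathcal O\subset\mathcal X$ such that $\Fs$ has a unique minimizer $(U_*,V_*)$, and every solution starting in $\mathcal O$ converges to it with
\[
\liminf_{t\to\infty}\ t^{\frac1{2k-2}}\,\|U(t,\cdot)-U_*\|_{L^2}>0 .
\]
\end{theorem}

\begin{theorem}[Hardness of approximation]\label{thm:hard}
For every $\sigma>0$ there is $\eta(\sigma)>0$ such that the following problem is NP-hard: given an even $N$ and a matrix $p\in\SU(N)$ with entries in $\mathbb Q(\ii)$, approximate $\min\Fs$ within the factor $1+\eta(\sigma)$, where
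\begin{equation}\label{eq:H0}
H_0=N\diag\Big(j-\frac{N+1}2\Big)_{j=1}^N .
\end{equation}
\end{theorem}

\begin{theorem}[Universality]\label{thm:univ}
Fix $\sigma>0$, an addition chain of length $\ell$ in $\Z^n$, an integer $N\ge9\ell$, a closed ball $\mathcal A$ of coefficients $\omega$, an integer $k\ge0$, and $\eta>0$. There exist $H_0\in\hh$ with $|H_0|<\eta$, a number $\lambda>0$, and a target $p_\omega\in\SU(N)$ for each $\omega\in\mathcal A$, such that the energy $\Fs$ with data $(H_0,p_\omega)$ reduces to a function
\[
E_\omega+\lambda g_\omega:\T^n\to\R,\qquad\text{where}\qquad\|g_\omega-f_\omega\|_{C^k(\T^n)}<\eta .
\]
Here $E_\omega$ is a constant and $g_\omega(\theta)$ is smooth in $(\omega,\theta)$.
\end{theorem}

\begin{remark}
The data in these theorems are specially constructed, and we make no claim about typical data or about the optimality of the exponents. Theorems \ref{thm:length} and \ref{thm:rate} concern the cost of locating the optimal curve: their initial curves already have energy very close to the minimum. Theorem \ref{thm:hard} concerns the energy itself. Its factor cannot be replaced by an arbitrary constant, because the free evolution $H\equiv H_0$ is always within the factor $1+1/(3\sigma^2)$ of the optimum (Remark \ref{rem:explicit}).
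\end{remark}

\section{Construction of the Examples}

The proofs are organized as follows.

\begin{description}
\item[1.] Preparatory Lemmas (\S\ref{sec:prep}).

We record facts about geodesics and the flow, and we show how reductions arise and compose.

\item[2.] Reduction to a Grassmannian (\S\ref{sec:grass}).

An exact identity compares $\mathcal J$ with the Dirichlet energy of a path in $\SU(N)$. Its second variation leads to \eqref{eq:model}.

\item[3.] Reduction to a Torus (\S\ref{sec:torus}).
\begin{itemize}
\item The eigenspaces of $\Lambda$ split $P$ into blocks, and $B$ couples the blocks.
\item Suitable couplings carry out an addition chain, which proves Theorem \ref{thm:univ}.
\end{itemize}

\item[4.] Lower Bounds (\S\ref{sec:lower} and \S\ref{sec:hard}).
\begin{itemize}
\item Two choices of the chain give Theorems \ref{thm:length} and \ref{thm:rate}.
\item A separate expansion, uniform in $N$, relates the optimal energy to the maximum cut of a graph and gives Theorem \ref{thm:hard}.
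\end{itemize}
\end{description}

\subsection{The Preparatory Lemmas}\label{sec:prep}

The geodesics issuing from $\Id$ are $s\mapsto e^{-\ii sA}$, $s\in[0,1]$, with $A\in\hh$. For a variation $e^{-\ii sA/2}e^{-\ii\eps Y(s)}e^{-\ii sA/2}$ with $Y(0)=Y(1)=0$, the coefficient of $\eps^2$ in the integral of the squared speed is the index form
\begin{equation}\label{eq:index}
I_A(Y)=\int_0^1\Big(|Y_s|^2-\frac14|[A,Y]|^2\Big)ds ;
\end{equation}
see \cite[\S\S13, 21]{Milnor63}. Let $\osc A$ be the difference between the largest and the smallest eigenvalue of $A$.

\begin{lemma}\label{lem:log}
Let $A\in\hh$ with $\osc A<2\pi$. Then $I_A$ is coercive on $W^{1,2}_0$, and $A$ is locally a smooth function of $e^{-\ii A}$. Every other $A'\in\hh$ with $e^{-\ii A'}=e^{-\ii A}$ satisfies
\[
|A'|^2\ge|A|^2+4\pi(2\pi-\osc A).
\]
In particular, $d^2(\Id,\cdot)$ is smooth near $e^{-\ii A}$.
\end{lemma}

\begin{proof}
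Coercivity follows from $|[A,Y]|\le(\osc A)|Y|$ and Wirtinger's inequality. Thus the geodesic has no conjugate point, which gives the smooth dependence. Distinct eigenvalues $\lambda_a$ of $A$ have distinct exponentials, so $A$ is a polynomial in $e^{-\ii A}$ and commutes with $A'$. In a common eigenbasis, $A'$ has eigenvalues $\lambda_a+2\pi n_a$, where the integers $n_a$ satisfy $\sum n_a=0$ and $\sum|n_a|\ge2$. Hence
\[
|A'|^2-|A|^2=4\pi\sum n_a\lambda_a+4\pi^2\sum n_a^2\ge(4\pi^2-2\pi\osc A)\sum|n_a| .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:conv}
Suppose that $\Omega=\{\Fs<E\}$ contains exactly one critical point $z_*$. Then $z_*$ is the unique minimizer of $\Fs$. All minimizing sequences, and all solutions starting in $\Omega$, converge to $z_*$ in $\mathcal X$.
\end{lemma}

\begin{proof}
Along a minimizing sequence, $H$ and $V$ are bounded in $W^{1,2}$. A subsequence converges weakly and uniformly to a minimizer, which must be $z_*$. Since $\Fs$ is a squared Hilbert norm of $(H_x,V_x)$, the convergence is strong.

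Given a solution starting in $\Omega$, use \eqref{eq:diss} to choose $t_j\to\infty$ with $\mathcal D(t_j)\to0$. From \eqref{eq:flow},
\[
|(V_xV^*)_x|=\sigma^{-2}|V_t|,\qquad|(U^*H_{xx}U)_x|=|U_t|,\qquad|H_{xx}(1)|=\sigma^{-2}|V_x(1)| .
\]
Together with the energy bound, these identities bound $V$ in $W^{2,2}$ and $H$ in $C^2$ at the times $t_j$. A subsequence therefore converges in $\mathcal X$. Its limit lies in $\Omega$ and is critical by \eqref{eq:diss}, so it is $z_*$. Thus $\Fs$ decreases to its minimum along the solution, and the first part applies.
\end{proof}

\begin{lemma}\label{lem:comp}
If $(\Pi,\Gamma)$ reduces $F$ to $f$ and $(\Pi',\Gamma')$ reduces $f$ to $f'$, then $(\Pi'\circ\Pi,\Gamma\circ\Gamma')$ reduces $F$ to $f'$.
\end{lemma}

\begin{proof}
Let $E$ and $E'$ be the two levels. As $f<E$ everywhere, we may assume $E'\le E$. By (R1), the map $\Pi'\circ\Pi$ is defined on $\{F<E'\}$, and (R1) and (R2) for the composition follow directly. For (R3), write
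\[
F-f'\circ\Pi'\circ\Pi=(F-f\circ\Pi)+(f-f'\circ\Pi')\circ\Pi .
\]
A vector in $\ker d(\Pi'\circ\Pi)$ has the form $v+d\Gamma(w)$ with $v\in\ker d\Pi$ and $w\in\ker d\Pi'$. The Hessian of the first summand is nonnegative and vanishes on the range of $d\Gamma$, so it is at least $c\|v\|^2$ on this vector. The Hessian of the second is at least $c\|w\|^2$.
\end{proof}

The next lemma is a form of the Lyapunov--Schmidt reduction. We will apply it three times.

\begin{lemma}\label{lem:LS}
Let $X$ be a Hilbert space or a compact Riemannian manifold, possibly disconnected. Let $F_{\eps,a}:X\to\R$ be a jointly continuous family, defined for small $|\eps|$ and for $a$ in a closed Euclidean ball $\mathcal A$. Assume the following.
\begin{itemize}
\item[(H1)] $F_0=F_{0,a}$ is nonnegative and independent of $a$, and its zero set $Z$ is a nonempty compact submanifold. The family is smooth near $\{0\}\times\mathcal A\times Z$, and the Hessian of $F_0$ is coercive on the normal spaces of $Z$.
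\item[(H2)] $\partial_\eps F=0$ on $\{0\}\times\mathcal A\times Z$.
\item[(H3)] If $\eps_j\to0$ and $\limsup F_{\eps_j,a_j}(y_j)\le0$, then $\dist(y_j,Z)\to0$. This is automatic for compact $X$.
\end{itemize}
Then for every $\eta>0$ there are $E\in(0,\eta)$ and $\eps_0>0$ such that, for $|\eps|<\eps_0$ and $a\in\mathcal A$, the function $F_{\eps,a}$ reduces below the level $E$ to a function $\eps^2g(\eps,a,\cdot)$ on $Z$. The map $\Pi$ is the nearest-point projection and moves points by less than $\eta$. The function $g$ is smooth, and
\begin{equation}\label{eq:LS}
g(0,a,y)=\min_{v\perp T_yZ}\ \lim_{\eps\to0}\eps^{-2}F_{\eps,a}(\exp_y\eps v).
\end{equation}
\end{lemma}

\begin{proof}
Choose a tubular neighbourhood of $Z$ of radius less than $\eta$, so thin that for small $|\eps|$ the functions $v\mapsto F_{\eps,a}(\exp_yv)$ have uniformly coercive Hessians on its fibres. By the implicit function theorem, each has a critical point $v(\eps,a,y)$, which is smooth in its arguments and vanishes at $\eps=0$. By convexity, it is the only critical point in the fibre and minimizes there. Put $\Gamma(y)=\exp_yv(\eps,a,y)$.

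By (H3), the set $\{F_{\eps,a}<E\}$ lies in the tube when $E$ and $|\eps|$ are small. After decreasing $\eps_0$ it also contains $\Gamma(Z)$, and (R1)--(R3) follow. By (H1) and (H2), the function $F_{\eps,a}\circ\Gamma$ and its $\eps$-derivative vanish at $\eps=0$, so it equals $\eps^2g$ with $g$ smooth. Finally, the rescaled functions in \eqref{eq:LS} converge uniformly for bounded $v$, and their minimizers $v(\eps,a,y)/\eps$ converge. This gives \eqref{eq:LS}.
\end{proof}

\subsection{The Reduction to a Grassmannian}\label{sec:grass}

We regard $\mathcal J$ as a function of $h=H-H_0$ on the Hilbert space
\[
\mathcal H=\{h\in W^{1,2}([0,1];\hh):h(0)=0\},\qquad\|h\|=\|h_x\|_{L^2}.
\]
The curve $W=e^{\ii xH_0}U$ satisfies
\begin{equation}\label{eq:W}
W_x=-\ii\tilde hW,\qquad\tilde h=e^{\ii xH_0}he^{-\ii xH_0},\qquad d(U(1),p)=d(W(1),e^{\ii H_0}p).
\end{equation}
Set
\[
\tau=\frac1{1+3\sigma^2}\in(0,1),\qquad\phi(x)=\frac{3x^2-x^3}2 .
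\]
Then $\phi(1)=1$, $\phi'\ge3x/2$, $\phi''(1)=0$, and $\phi'''=-3$. Since $|h(x)|^2=o(x)$ as $x\to0$, integration by parts gives
\begin{equation}\label{eq:R}
\mathcal R(h):=\frac12\int_0^1|h_x|^2dx-\frac32\int_0^1\frac{|h|^2}{\phi'}dx=\frac12\int_0^1\Big|h_x-\frac{\phi''}{\phi'}h\Big|^2dx .
\end{equation}
Thus $\mathcal R\ge0$, with equality exactly when $h/\phi'$ is constant. We also apply $\mathcal R$ to complex-valued functions.

Define a path $\gamma:[0,1]\to\SU(N)$ as follows. On $[0,\tau]$, let $\gamma(\tau\phi(x))=W(x)$. On $[\tau,1]$, let $\gamma$ be a minimal geodesic from $W(1)$ to $e^{\ii H_0}p$. The integrals of $|\gamma_s|^2$ over the two pieces are $\tau^{-1}\int|h|^2/\phi'$ and $d^2(U(1),p)/(1-\tau)$. Since $1-\tau=3\sigma^2\tau$, we obtain
\begin{equation}\label{eq:key}
\mathcal J(h)=\mathcal R(h)+\frac{3\tau}2\int_0^1|\gamma_s|^2\,ds\ \ge\ \frac{3\tau}2\,d^2(\Id,e^{\ii H_0}p).
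\end{equation}

\begin{remark}\label{rem:explicit}
For $H_0=0$, equality holds in \eqref{eq:key} exactly when $h=\tau\phi'A$, where $e^{-\ii sA}$ is a minimal geodesic from $\Id$ to $p$. For arbitrary data, \eqref{eq:key} gives $\mathcal J(0)\le\big(1+\frac1{3\sigma^2}\big)\min\mathcal J$.
\end{remark}

Fix $0<r<N$. Let $\Gr$ be the manifold of orthogonal projections of rank $r$ in $\C^N$, and put
\[
\zeta=e^{2\pi\ii r/N},\qquad K_P=2\pi\Big(P-\frac rN\Id\Big),\qquad h_P=\tau\phi'K_P,\qquad E_0=\frac{3\tau}2|K_P|^2 .
\]
If $A\in\hh$ and $e^{-\ii A}=\zeta\Id$, then $A$ has eigenvalues $2\pi(n_a-r/N)$, where the integers $n_a$ have sum $r$. The norm $|A|$ is least exactly when all $n_a\in\{0,1\}$, that is, when $A=K_P$ for some $P\in\Gr$. For the data $(0,\zeta\Id)$, the minimum of $\mathcal J$ is therefore $E_0$, and the minimizers are the $h_P$. We identify this set with $\Gr$.

\begin{theorem}[The energy on the Grassmannian]\label{thm:grass}
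There is $c_\sigma>0$, depending only on $\sigma$, with the following property. Fix $\Lambda\in\hh$, let $B$ range over a closed ball in $\hh$, and take
\[
H_0=\eps\Lambda,\qquad p=\zeta\,e^{-\ii\eps\Lambda}e^{-\ii\eps^2B}.
\]
For every $\eta>0$ and all sufficiently small $|\eps|$, the energy $\Fs$ reduces to a function $E_0+\eps^2g_1(\eps,B,P)$ on $\Gr$, where $g_1$ is smooth and
\begin{equation}\label{eq:g1}
g_1(0,B,P)=c_\sigma|[\Lambda,P]|^2+6\pi\tau\tr(BP).
\end{equation}
The projection $P=\Pi(U,V)$ is a smooth function of $U$ alone, and $\|h-h_P\|<\eta$.
\end{theorem}

\begin{proof}[The Proof of Theorem \ref{thm:grass}]
We apply Lemma \ref{lem:LS} to $F_{\eps,B}=\mathcal J-E_0$ on $\mathcal H$, and then restore the curve $V$.

\smallskip\noindent\textbf{$\bullet$ Smoothness, (H2), and (H3).}
At $\eps=0$ and $h=h_P$ we have $U(1)^*p=e^{-\ii(1-\tau)K_P}$, and $\osc((1-\tau)K_P)=2\pi(1-\tau)$. By Lemma \ref{lem:log}, the family is smooth near these points. By \eqref{eq:key} we have $F_{\eps,0}\ge0$, and $B$ enters only through $\eps^2B$. This proves (H2).

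A sequence as in (H3) is bounded in $\mathcal H$. Along any weakly convergent subsequence the convergence is uniform, so the penalty terms converge. The limit is then a zero of $F_0$, and the norms converge as well. Hence the subsequence converges strongly, which proves (H3).

\smallskip\noindent\textbf{$\bullet$ The second variation.}
For $B=0$, the term $\frac{3\tau}2\int|\gamma_s|^2$ in \eqref{eq:key} is a function of $\tilde h$ alone, with a minimum at $\tilde h=h_P$. We compute its quadratic part in a direction $w\in\mathcal H$. Choose a basis in which $P$ is diagonal, and assign to the entry $(a,b)$ the number $j=P_{aa}-P_{bb}\in\{0,\pm1\}$.

Let $Y$ be the variation field of $\gamma$, written as in \eqref{eq:index}. Linearizing \eqref{eq:W} shows that the entry $y=Y_{ab}$ is determined by $u=w_{ab}$ through
\[
y(\tau\phi(x))=e^{-\pi\ii j\tau\phi(x)}\int_0^xe^{2\pi\ii j\tau\phi}\,u\,dx' .
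\]
On $[\tau,1]$ it is continued by the solution of the Jacobi equation $y_{ss}+\pi^2j^2y=0$ with $y(1)=0$. The quadratic part is therefore $\sum_{a,b}\mathcal G_j(w_{ab})$, where
\[
\mathcal G_j(u)=\frac{3\tau}2\int_0^1\big(|y_s|^2-\pi^2j^2|y|^2\big)ds .
\]
These Hermitian forms depend only on $\sigma$, and $\mathcal G_{-1}(\bar u)=\mathcal G_1(u)$. The form $\mathcal G_0$ is positive definite. By Wirtinger's inequality, $\mathcal G_{\pm1}\ge0$, with equality exactly when $y$ is a multiple of $\sin\pi s$. Since $(e^{\pm\pi\ii s}\sin\pi s)_s=\pi e^{\pm2\pi\ii s}$, the null space of $\mathcal G_{\pm1}$ is $\C\phi'$.

Now let $h=h_P+\eps v$. Then $\mathcal R(h)=\eps^2\mathcal R(v)$ and
\[
\tilde h=h_P+\eps\big(v+\ii\tau x\phi'[\Lambda,K_P]\big)+O(\eps^2).
\]
By the first variation of the distance, $B$ contributes $\eps^2\sigma^{-2}(1-\tau)\tr(K_PB)+O(\eps^3)$. Consequently,
\begin{equation}\label{eq:second}
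\lim_{\eps\to0}\frac{F_{\eps,B}(h_P+\eps v)}{\eps^2}=\sum_{a,b}\Big(\mathcal R(v_{ab})+\mathcal G_j\big(v_{ab}-2\pi\ii j\tau\Lambda_{ab}\,x\phi'\big)\Big)+6\pi\tau\tr(BP).
\end{equation}

\smallskip\noindent\textbf{$\bullet$ Condition (H1) and formula \eqref{eq:g1}.}
The normal space of $\Gr$ at $h_P$ consists of the $v$ with $v_{ab}\perp\phi'$ whenever $j\ne0$. Since $|u(x)|^2\le x\|u\|^2$, dominated convergence shows that $\int|u|^2/\phi'$ is a compact quadratic form. So is $\mathcal G_j$, which is bounded by a multiple of it. Thus $\mathcal R+\mathcal G_j$ is a compact perturbation of $\frac12\|\cdot\|^2$, and it is coercive on every closed subspace on which it is positive definite. This applies to the whole space for $j=0$, and to the orthogonal complement of $\phi'$ for $j=\pm1$. Taking $\Lambda=B=0$ in \eqref{eq:second}, we obtain (H1).

By the same coercivity, the minimum
\[
c_\sigma=\min_{u\perp\phi'}\big(\mathcal R(u)+\mathcal G_1(u-2\pi\ii\tau x\phi')\big)
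\]
is attained. If it were zero, both $u$ and $u-2\pi\ii\tau x\phi'$ would lie in $\C\phi'$, which is impossible. Hence $c_\sigma>0$. Minimizing \eqref{eq:second} entry by entry and using $\sum_{j\ne0}|\Lambda_{ab}|^2=|[\Lambda,P]|^2$ gives \eqref{eq:g1}.

\smallskip\noindent\textbf{$\bullet$ The auxiliary curve.}
Lemma \ref{lem:LS} reduces $\mathcal J$ below a level $E_0+E$. Decreasing $\eta$ and then $|\eps|$, we may assume that $E<\pi^2\tau/\sigma^2$ and $\inf\mathcal J>E_0-E$. We may also assume that on $\{\mathcal J<E_0+E\}$ we have $U(1)^*p=e^{-\ii A}$ with $\osc A\le2\pi-\pi\tau$. By Lemma \ref{lem:log}, the minimal geodesic $V_U$ from $p$ to $U(1)$ is then unique and smooth in $U$.

The maps $(U,V)\mapsto U$ and $U\mapsto(U,V_U)$ reduce $\Fs$, below the level $E_0+E$, to $\mathcal J$ on this set. Indeed, (R1) is clear and (R3) is the coercivity of the index form. At a critical point $V$ is a geodesic, and $V\ne V_U$ would give $\Fs\ge\mathcal J+2\pi^2\tau/\sigma^2>E_0+E$. This proves (R2), and Lemma \ref{lem:comp} finishes the proof.
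\end{proof}

\subsection{The Reduction to a Torus}\label{sec:torus}

Split $\C^N$ into orthogonal blocks, and let $\Lambda\in\hh$ act on them by distinct scalars $\lambda_\nu$. The set
\[
\mathcal M=\{P\in\Gr:[\Lambda,P]=0\}
\]
of block-diagonal projections is a finite disjoint union of products of Grassmannians. For a Hermitian matrix $M$ with zero diagonal blocks, define $\widehat M$ blockwise by $\widehat M_{\mu\nu}=|\lambda_\mu-\lambda_\nu|M_{\mu\nu}$.

\begin{lemma}\label{lem:couple}
Fix a Hermitian matrix $A$, let $M$ as above range over a closed ball, and put $B_\delta=\delta\widehat M+\delta^2(A+\frac12M^2)$. Every smooth family on $\Gr$ of the form
\[
F_{\delta,M}(P)=|[\Lambda,P]|^2+\tr(B_\delta P)+O(\delta^3)
\]
satisfies the hypotheses of Lemma \ref{lem:LS} with $Z=\mathcal M$, and
\begin{equation}\label{eq:couple}
g(0,M,P)=\frac12|PMP|^2+\tr(AP)=\sum_{\mu<\nu}|P_{\mu\mu}M_{\mu\nu}P_{\nu\nu}|^2+\tr(AP).
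\end{equation}
\end{lemma}

\begin{proof}
Write $P^\perp=\Id-P$. The normal space of $\mathcal M$ in $\Gr$ at $P$ consists of the Hermitian $Y$ with zero diagonal blocks and $Y=PYP^\perp+P^\perp YP$. The map $Y\mapsto\widehat Y$ is a bijection of this space. Since $|[\Lambda,Y]|=|\widehat Y|$, and $\tr(\widehat MP)=0$ on $\mathcal M$, conditions (H1) and (H2) hold. The limit in \eqref{eq:LS} is
\[
|\widehat Y|^2+\tr(M\widehat Y)+\tr(AP)+\tfrac12\tr(M^2P).
\]
The orthogonal projection of $M$ onto the normal space is $PMP^\perp+P^\perp MP$. The minimum of the first two terms is therefore
\[
-\tfrac12|PMP^\perp|^2=\tfrac12|PMP|^2-\tfrac12\tr(M^2P).\qedhere
\]
\end{proof}

Now fix an addition chain of length $\ell$ in $\Z^n$, and let $N\ge9\ell$ and $r=4\ell$. We use three blocks $\C^3$ for each member of the chain, and one more block for the remaining $N-9\ell$ dimensions, if any. An element of $\mathcal M$ is written
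\[
P=Q_0\oplus\bigoplus_{j=1}^\ell\big(P_j\oplus Q_j\oplus\widetilde P_j\big).
\]
Index the coordinates of $\C^3$ by $0,1,2$, and put $\varpi=e^{2\pi\ii/3}$. Define $3\times3$ matrices by $S_0=\diag(1,\varpi,\varpi^2)$ and
\[
\chi^*S_1\xi=\bar\chi_0\xi_0-\bar\chi_2\xi_1,\qquad\chi^*S_2\xi=\bar\chi_0\xi_1-\bar\chi_2\xi_2,\qquad\xi^*S_3\xi=|\xi_1-\xi_2|^2 .
\]
On $\mathcal M$, consider
\begin{align*}
\Psi_0&=\tr Q_0+\sum_{j=1}^\ell\Big(|P_jQ_j|^2+|Q_j\widetilde P_j|^2+|\widetilde P_jS_0P_j|^2\Big)\\
&\qquad+\sum_{j\le n}\tr(S_3P_j)+\sum_{j>n}\Big(|P_{j'}S_1P_j|^2+|P_{j''}S_2\widetilde P_j|^2\Big),\\
\Psi&=\Psi_0+\mu_0\sum_{j=1}^\ell(2-\tr Q_j).
\end{align*}
The first line stores two phases in each triple of blocks. The second line sets these phases equal to the outputs of earlier triples. Each pair of blocks is coupled at most once, and constants can be absorbed into $\tr(AP)$ because $\tr P=r$. Hence $\Psi$ has the form \eqref{eq:couple} for some $A$ and some $M=M_0$.

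\begin{lemma}\label{lem:torus}
If $\mu_0>0$ is small, then $\Psi\ge0$, its zero set is an embedded torus $\{P(\theta):\theta\in\T^n\}$, and its Hessian is positive definite on the normal spaces. At $P(\theta)$, both $P_j$ and $\widetilde P_j$ are the projection onto a vector of the form
\begin{equation}\label{eq:vector}
\frac1{\sqrt3}\,(1,\ v_j,\ u_j),\qquad|v_j|=1,\quad u_j=e^{\ii m_j\cdot\theta}.
\end{equation}
\end{lemma}

\begin{proof}
The ranks of the blocks are constant on each component of $\mathcal M$. Consider a component on which $\Psi_0$ has a zero. There $Q_0=0$, and any two of the ranks of $P_j,Q_j,\widetilde P_j$ have sum at most $3$, because $S_0$ is invertible. The three ranks thus have sum at most $4$. Since $r=4\ell$, their sum equals $4$ for every $j$. It follows that $\tr Q_j\le2$, with equality only for the ranks $(1,2,1)$.

Let $\mathcal M_0$ be the component on which $Q_0=0$ and all triples have ranks $(1,2,1)$. On every other component, either $\min\Psi_0>0$ or $\sum_j(2-\tr Q_j)\ge1$. For small $\mu_0$, we conclude that $\Psi>0$ outside $\mathcal M_0$, while $\Psi=\Psi_0$ on $\mathcal M_0$.

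All terms of $\Psi_0$ are nonnegative. On $\mathcal M_0$ we have $|P_jQ_j|^2=\frac12|P_j+Q_j-\Id|^2$, and likewise for $\widetilde P_j$. Therefore the zeros of $\Psi$ lie on the submanifold $\{P_j=\widetilde P_j=\Id-Q_j\text{ for all }j\}$, and the null vectors of its Hessian are tangent to this submanifold. At a zero, a vector $\xi$ spanning the range of $P_j$ satisfies $\xi^*S_0\xi=0$, that is, $|\xi_0|=|\xi_1|=|\xi_2|$. We may thus use coordinates $a_j,b_j\in\C/2\pi\ii\Z$ on the submanifold, in which this range is spanned by $(1,e^{a_j},e^{a_j+b_j})$.

The remaining terms of $\Psi_0$ are positive smooth multiples of the squared moduli of
\begin{gather*}
1+\varpi e^{2\re a_j}+\varpi^2e^{2\re(a_j+b_j)}\quad(\text{all }j),\qquad1-e^{b_j}\quad(j\le n),\\
1-e^{a_j+\bar a_{j'}+\bar b_{j'}},\qquad1-e^{b_j+\bar a_{j''}+\bar b_{j''}}\quad(j>n).
\end{gather*}
These functions vanish simultaneously exactly when all $a_j,b_j$ are purely imaginary and
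\[
b_j=0\quad(j\le n),\qquad a_j=a_{j'}+b_{j'},\quad b_j=a_{j''}+b_{j''}\quad(j>n).
\]
The common kernel of their differentials at a zero is described by the same linear conditions, so it is the tangent space of the zero set. The free variables are $a_j=\ii\theta_j$ for $j\le n$, and induction gives $a_j+b_j=\ii m_j\cdot\theta$ for all $j$.
\end{proof}

\begin{proof}[\textbf{The Proof of Theorem \ref{thm:univ}}]
The matrix $M_0$ does not couple $\widetilde P_l$ to $\widetilde P_j$. Let $M_\omega$ be the Hermitian matrix that couples only these pairs, with the block $\diag(1,0,\omega_{lj})$ for $l<j$. For $M=M_0+\beta M_\omega$, the function \eqref{eq:couple} equals $\Psi+\beta^2\Phi_\omega$, where
\[
\Phi_\omega=\sum_{l<j}|\widetilde P_l\diag(1,0,\omega_{lj})\widetilde P_j|^2 .
\]
By \eqref{eq:vector},
\begin{equation}\label{eq:Phi}
\Phi_\omega(P(\theta))=\frac19\sum_{l<j}|1+\omega_{lj}\bar u_lu_j|^2=\frac19\sum_{l<j}(1+|\omega_{lj}|^2)+\frac29f_\omega(\theta).
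\end{equation}

We now perform three reductions. First apply Theorem \ref{thm:grass} with $\eps=\delta^3$, taking for $B$ the traceless part of $\frac{c_\sigma}{6\pi\tau}B_\delta$. Up to a positive factor and an additive constant, the reduced function is
\[
c_\sigma^{-1}g_1(\delta^3,B,P)+\frac rN\tr B_\delta=|[\Lambda,P]|^2+\tr(B_\delta P)+O(\delta^3),
\]
which is smooth in $(\delta,M,P)$. Second, by Lemma \ref{lem:couple}, this function reduces to $\delta^2g_2(\delta,M,P)$ on $\mathcal M$. Third, set $\delta=\beta^3$ and $M=M_0+\beta M_\omega$. The smooth family
\[
g_2(\beta^3,M_0+\beta M_\omega,\cdot)=\Psi+\beta^2\Phi_\omega+O(\beta^3)
\]
satisfies the hypotheses of Lemma \ref{lem:LS}, by Lemma \ref{lem:torus}. It reduces to $\beta^2g_3(\beta,\omega,\theta)$ on $\T^n$, where $g_3$ is smooth and $g_3(0,\omega,\theta)$ is given by \eqref{eq:Phi}.

Fix a sufficiently small $\beta>0$ and put
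\[
g_\omega=\frac92\,g_3(\beta,\omega,\cdot)-\frac12\sum_{l<j}(1+|\omega_{lj}|^2).
\]
Then $\|g_\omega-f_\omega\|_{C^k}<\eta$ for all $\omega\in\mathcal A$, and $H_0=\beta^9\Lambda$ has norm less than $\eta$. Lemma \ref{lem:comp} combines the three reductions.
\end{proof}

\begin{remark}\label{rem:close}
The resulting projection $\Pi$ is a smooth function of $U$ alone. Each of its three factors can be made to move points arbitrarily little, and two unitary evolutions starting at $\Id$ satisfy $\sup|U-U'|\le\int|H-H'|$. We may therefore require in addition that
\begin{equation}\label{eq:close}
\|U-U^{[\theta]}\|_{L^2}<\eta\quad\text{for }\theta=\Pi(U,V),\qquad\text{where }U^{[\theta]}=e^{-\ii\tau\phi K_{P(\theta)}} .
\end{equation}
Since $e^{-\ii sK_P}=e^{2\pi\ii sr/N}\big(\Id+(e^{-2\pi\ii s}-1)P\big)$, we also have
\begin{equation}\label{eq:iso}
\|U^{[\theta]}-U^{[\theta']}\|_{L^2}=3\kappa\,|P(\theta)-P(\theta')|,\qquad\kappa:=\tfrac23\|\sin(\pi\tau\phi)\|_{L^2}\in(0,\tfrac23].
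\end{equation}
\end{remark}

\subsection{The Length of Descent and the Asymptotics}\label{sec:lower}

\begin{proof}[\textbf{The Proof of Theorem \ref{thm:length}}]
Take $n=1$ and $m_j=2^{j-1}$ for $1\le j\le\ell$. Let $\omega_{12}=-1$ be the only nonzero coefficient, so that $f_\omega=-\cos\theta$. Apply Theorem \ref{thm:univ} and Remark \ref{rem:close} with $k=2$ and a small $\eta<\kappa/2$, where $\kappa$ is defined in \eqref{eq:iso}.

\smallskip\noindent\textbf{(i).}
For small $\eta$, the function $g_\omega$ has exactly two critical points: a minimum $\theta_*$, which tends to $0$ with $\eta$, and a maximum with value greater than $9/10$. Put $E=E_\omega+\frac9{10}\lambda$. This is below the level of the reduction, so $z_*=\Gamma(\theta_*)$ is the only critical point in $\Omega$, and Lemma \ref{lem:conv} applies. Define
\[
\mathcal O=\{z\in\Omega:\ \dist(\Pi(z),\theta_*)>\pi/2,\ \|U-U_*\|_{L^2}<10\}.
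\]
The projections $P(3\pi/4)$ and $P(0)$ agree in all triples with $j\ge5$, so their squared distance is at most $24$. Since $2\sqrt{24}<10$ and $-\cos(3\pi/4)<9/10$, it follows from \eqref{eq:close} and \eqref{eq:iso} that $\Gamma(3\pi/4)\in\mathcal O$ for small $\eta$.

\smallskip\noindent\textbf{(ii).}
Let $z,z'\in\Omega$ satisfy $\|U-U'\|_{L^2}\le\kappa$, and put $\theta=\Pi(z)$ and $\theta'=\Pi(z')$. By \eqref{eq:close} and \eqref{eq:iso}, we have $|P(\theta)-P(\theta')|<2/3$. The block $P_j$ has the entries $u_j/3$ and $\bar u_j/3$. Hence
\[
|e^{\ii2^{j-1}\theta}-e^{\ii2^{j-1}\theta'}|<\sqrt2,\qquad j=1,\dots,\ell .
\]
Let $\Delta\in[-\pi,\pi]$ represent $\theta-\theta'$. Each $2^{j-1}\Delta$ is at distance less than $\pi/2$ from $2\pi\Z$, and induction on $j$ gives $|2^{j-1}\Delta|<\pi/2$. Thus one step changes $\Pi$ by less than $2^{-\ell}\pi$. At least $2^{\ell-1}$ steps are needed to change it by $\pi/2$.

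\smallskip\noindent\textbf{(iii).}
A path of length $L$ can be divided into at most $L/\kappa+1$ pieces of length at most $\kappa$, so the bound follows from (ii). A solution starting in $\mathcal O$ stays in $\Omega$ by \eqref{eq:diss} and converges to $z_*$ by (i).
\end{proof}

\begin{proof}[\textbf{The Proof of Theorem \ref{thm:rate}}]
The constants in this proof may depend on $N$ and $\sigma$ and, once they are fixed, on the data.

\smallskip\noindent\textbf{$\bullet$ A minimum of order $2k$.}
Put $\nu=\lfloor N/18\rfloor$, so that $k=\nu^2\ge4$. The addition chain
\[
1,\ 2,\ \dots,\ \nu,\ 2\nu,\ 3\nu,\ \dots,\ (\nu+1)\nu
\]
has length $2\nu$, and its differences include $1,\dots,k$. Let $\mathcal T$ be the $2k$-dimensional space of real trigonometric polynomials with degree at most $k$ and mean zero. There is then a linear map $f\mapsto\omega(f)$ on $\mathcal T$ with $f_{\omega(f)}=f$. Let $f_*\in\mathcal T$ be $(1-\cos\theta)^k$ minus its mean.

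A nonzero trigonometric polynomial of degree at most $k$ has no zero of order greater than $2k$. Hence, for each $g\in C^{2k}(\T^1)$, there is exactly one $\mathcal Lg\in\mathcal T$ whose derivatives of orders $1,\dots,2k$ at $0$ agree with those of $g$. Apply Theorem \ref{thm:univ} in the $C^{2k}$-norm, with a ball $\mathcal A$ containing $\omega(f)$ for all $f$ in the closed unit ball about $f_*$. The continuous map
\[
f\mapsto f_*-\mathcal L(g_{\omega(f)}-f)
\]
sends this unit ball into the concentric ball of radius $C\eta$. For small $\eta$, Brouwer's theorem gives a fixed point $f$. The function $g=g_{\omega(f)}$ satisfies $\mathcal Lg=f_*$ and $\|g-f_*\|_{C^{2k}}\le C\eta$.

In particular, $g'(0)=\dots=g^{(2k-1)}(0)=0$. For small $\eta$ we have $g^{(2k)}>0$ on an interval about $0$ that does not depend on $\eta$, so $0$ is the only critical point there. By $C^1$-closeness to $f_*$, all other critical points are near $\pi$, where $g>g(0)+1$. Fix such an $\eta$ and the corresponding data. Lemma \ref{lem:conv} applies with $z_*=\Gamma(0)$ and $E=\Fs(z_*)+\lambda$.

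\smallskip\noindent\textbf{$\bullet$ A gradient inequality.}
Write $\mathcal E=\Fs-\min\Fs$ and $\rho=\|U-U_*\|_{L^2}$. Since $\Pi$ is a submersion near $z_*$, there are local coordinates $(\theta,y)$, with $y$ in a Hilbert space, in which $\Pi(\theta,y)=\theta$ and $\Gamma(\theta)=(\theta,0)$. By (R1) and (R3), the functions $\mathcal E(\theta,\cdot)$ are uniformly strongly convex near $0$ and minimal at $0$. Thus, near $z_*$,
\[
c\|y\|^2\le\mathcal E(\theta,y)-\mathcal E(\theta,0)\le C\|d\Fs\|^2,\qquad0\le\mathcal E(\theta,0)\le C\theta^{2k}.
\]
The $U$-component of $\Gamma'(0)$ is nonzero, because $\Pi$ depends on $U$ alone. Therefore $|\theta|\le C(\rho+\|y\|)\le C(\rho+\mathcal E^{1/2})$, and
\[
\mathcal E\le C\big(\rho^{2k}+\mathcal E^k+\|d\Fs\|^2\big).
\]
By Lemma \ref{lem:conv}, the sets $\{\mathcal E<E_1\}$ shrink to $z_*$ as $E_1\downarrow0$. Absorbing $\mathcal E^k$ and using \eqref{eq:diss}, we find $C_1,E_1>0$ such that
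\begin{equation}\label{eq:PL}
\mathcal E\le C_1(\rho^{2k}+\mathcal D)\qquad\text{along solutions in }\{\mathcal E<E_1\}.
\end{equation}
Enlarge $C_1$ so that $\mathcal E\le C_1\rho^{2k}$ at $\Gamma(\theta)$ for small $\theta$. Then decrease $E_1$ so that $E_1<\lambda$ and $4kC_1\rho^{k-1}<1$ on $\{\mathcal E<E_1\}$.

\smallskip\noindent\textbf{$\bullet$ An invariant region.}
The open set
\[
\mathcal O=\{\mathcal E<E_1\}\cap\{\mathcal E<2C_1\rho^{2k}\}
\]
contains $\Gamma(\theta)$ for small $\theta\ne0$. If a solution lies in $\mathcal O$ at time $t'$, then \eqref{eq:diss} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:CS}
\rho(t')-\rho(t)\le\sqrt{(t-t')\,\mathcal E(t')}\le\sqrt{2C_1(t-t')}\ \rho(t')^k,\qquad t>t'.
\end{equation}
Suppose that a solution starting in $\mathcal O$ leaves it for the first time at $t_1>0$. Then $\mathcal E=2C_1\rho^{2k}$ at $t_1$. If $\rho(t_1)=0$, dividing \eqref{eq:CS} with $t=t_1$ by $\rho(t')$ and letting $t'\uparrow t_1$ gives a contradiction. So $\rho(t_1)>0$, and \eqref{eq:PL} yields $\sqrt{\mathcal D}\ge\rho^k>0$ at $t_1$. At that time,
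\[
\frac d{dt}\big(\mathcal E-2C_1\rho^{2k}\big)\le-\mathcal D+4kC_1\rho^{2k-1}\sqrt{\mathcal D}\le-\mathcal D\,(1-4kC_1\rho^{k-1})<0 .
\]
This is impossible for a function that is negative before $t_1$ and zero at $t_1$. Hence the solution remains in $\mathcal O$.

In particular $\rho>0$ at all times, and $\rho(t)\to0$ by Lemma \ref{lem:conv}. For large $t$, choose $t'<t$ with $\rho(t')=2\rho(t)$. Then \eqref{eq:CS} gives $\rho(t)\le\sqrt{2C_1t}\,(2\rho(t))^k$, that is, $\rho(t)\ge c\,t^{-1/(2k-2)}$.
\end{proof}

\begin{remark}
In \cite[\S1.2]{LT26}, a \L ojasiewicz--Simon inequality is suggested as a route to full convergence of spline flows. In the example above, $\mathcal E\ge c\theta^{2k}$ and $\|d\Fs\|\le C|\theta|^{2k-1}$ at $\Gamma(\theta)$ for small $\theta$. An inequality $\mathcal E^{1-\vartheta}\le C\|d\Fs\|$ near the minimizer thus requires $\vartheta\le1/(2k)$, which is of order $N^{-2}$.
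\end{remark}

\subsection{The Hardness of Approximation}\label{sec:hard}

We use the following result of Berman and Karpinski \cite{BK99}; see also \cite{AK00}. \emph{There is $\eta_0>0$ such that it is NP-hard to determine, within an additive error $\eta_0n$, the maximum cut of a graph with $n$ vertices and degrees at most three.} We allow multiple edges but no loops.

\begin{proof}[\textbf{The Proof of Theorem \ref{thm:hard}}]
All constants in this proof depend only on $\sigma$. Let $G$ consist of two disjoint copies of a graph as above. It has $N=2n$ vertices. Using opposite optimal partitions in the two copies, we see that $G$ has a maximum cut with sides of equal size. Let $e(G)$ be the number of edges and $\operatorname{mc}(G)$ the size of a maximum cut.

Let $A_{jl}$ be the square root of the number of edges between $j$ and $l$. The matrix $A$ is real and symmetric, with zero diagonal and operator norm at most $3$. Take $H_0$ from \eqref{eq:H0} and
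\[
p=-e^{-\ii H_0}e^{-\ii\eps A}\in\SU(N),
\]
where $\eps>0$ is small and independent of $N$. Put $\alpha=\pi(1-\tau)\in(0,\pi)$, and note that $\alpha\cot\alpha<1$. We claim that
\begin{equation}\label{eq:cut}
\min\mathcal J=\frac32\tau\pi^2N+\frac{\eps^2}{\sigma^2}\Big(e(G)-(1-\alpha\cot\alpha)\operatorname{mc}(G)\Big)+O\big(\eps^3N+\sqrt N\big).
\end{equation}

\smallskip\noindent\textbf{$\bullet$ A smooth minorant of the penalty.}
Let $\psi_0(\theta)=\dist^2(\theta,\pi+2\pi\Z)$. For odd integers $q$,
\[
\frac32\theta^2+\frac{(\theta-q\pi)^2}{2\sigma^2}=\frac32\tau\pi^2q^2+\frac{(\theta-q\pi\tau)^2}{2\sigma^2\tau}.
\]
Thus $\frac32\theta^2+\psi_0(\theta)/(2\sigma^2)$ has exactly two global minimizers, $\pm\pi\tau$, and both are nondegenerate. Rounding the corners of $\psi_0$ slightly from below, we obtain a smooth $2\pi$-periodic function $\psi\le\psi_0$, equal to $\psi_0$ near $\pm\pi\tau$, such that
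\begin{equation}\label{eq:well}
\frac32\theta^2+\frac{\psi(\theta)}{2\sigma^2}\ge\frac32\tau\pi^2+c\,\delta(\theta)^2,\qquad\delta(\theta):=\min\big\{1,\big||\theta|-\pi\tau\big|\big\}.
\end{equation}
For a unitary matrix $T$ with eigenvalues $e^{\ii\theta_j}$, write $\psi[T]=\sum_j\psi(\theta_j)=\sum_{q\in\Z}\hat\psi_q\tr T^q$, where $\hat\psi_q$ are the Fourier coefficients. Then
\begin{equation}\label{eq:lip}
d^2(U(1),p)\ge\psi\big[W(1)^*e^{-\ii\eps A}\big],\qquad|\psi[T]-\psi[T']|\le C\sqrt N\,|T-T'| .
\end{equation}

\smallskip\noindent\textbf{$\bullet$ Expansion in $\eps$.}
Let $\Theta=\diag(\theta_1,\dots,\theta_N)$, and consider $\tr(e^{\ii\Theta}e^{-\ii\eps A})^q$. Its first derivative vanishes at $\eps=0$, since $A$ has zero diagonal. Its second derivative there is a sum of $q^2$ terms $-\tr(e^{\ii a\Theta}Ae^{\ii b\Theta}A)$, with integers $|a|,|b|\le|q|$. Its third derivative is everywhere bounded by $N(3|q|)^3$. Summing over $q$ gives
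\begin{equation}\label{eq:exp}
\psi[e^{\ii\Theta}e^{-\ii\eps A}]=\sum_j\psi(\theta_j)+\eps^2\sum_{j,l}A_{jl}^2\,\Xi(\theta_j,\theta_l)+O(\eps^3N),
\end{equation}
where $\Xi$ is smooth, periodic, and symmetric, and depends only on $\psi$.

We evaluate $\Xi$ by applying \eqref{eq:exp} to a single edge. If $\theta_1=\theta_2=\theta$, the eigenvalues have arguments $\theta\pm\eps$. If $\theta_1=-\theta_2=\theta\in(0,\pi)$, they have arguments $\pm\theta'$ with $\cos\theta'=\cos\theta\cos\eps$, so that $\theta'=\theta+\frac12\eps^2\cot\theta+O(\eps^4)$. Since $\psi''(\pm\pi\tau)=2$ and $\psi'(\pm\pi\tau)=\mp2\alpha$, we obtain
\begin{equation}\label{eq:Xi}
\Xi(\pi\tau,\pi\tau)=\Xi(-\pi\tau,-\pi\tau)=1,\qquad\Xi(\pi\tau,-\pi\tau)=\alpha\cot\alpha .
\end{equation}

\smallskip\noindent\textbf{$\bullet$ The upper bound in \eqref{eq:cut}.}
Choose $\theta_j=\pm\pi\tau$ according to a maximum cut with equal sides, and take $h=\phi'\Theta\in\mathcal H$. Then $\frac12\|h\|^2=\frac32|\Theta|^2$ and $W(1)=e^{-\ii\Theta}$. The eigenvalues of $-e^{\ii\Theta}e^{-\ii\eps A}$ have arguments within $O(\eps)$ of $\pm\alpha$. The trace of its principal logarithm lies in $2\pi\ii\Z$, is continuous in $\eps$, and vanishes at $\eps=0$. It is therefore zero, and $d^2(U(1),p)\le\psi[e^{\ii\Theta}e^{-\ii\eps A}]$. Now \eqref{eq:exp} and \eqref{eq:Xi} give the upper bound.

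\smallskip\noindent\textbf{$\bullet$ The lower bound in \eqref{eq:cut}.}
By the upper bound, it suffices to consider $h$ with $\|h\|\le C\sqrt N$. Let $h^\circ$ be the diagonal part of $h$, and put
\[
W^\circ(x)=\exp\Big(-\ii\int_0^xh^\circ\Big),\qquad\Theta=\int_0^1h^\circ,\qquad S(x)=\int_0^x(\tilde h-h^\circ).
\]
Since $\Theta=\int_0^1(1-x)h_x^\circ\,dx$, we have $\|h\|^2\ge3|\Theta|^2$. The eigenvalues of $H_0$ differ by at least $N$, so integrating by parts in each off-diagonal entry gives $|S(x)|\le2\|h\|/N$. A second integration by parts gives
\[
|W(1)-e^{-\ii\Theta}|=\Big|\int_0^1(W^\circ)^*S_xW\,dx\Big|\le(1+2\|h\|)\sup|S|\le C .
\]
Combining \eqref{eq:well}, \eqref{eq:lip}, and \eqref{eq:exp}, we arrive at
\[
\mathcal J(h)\ge\frac32\tau\pi^2N+c\sum_j\delta(\theta_j)^2+\frac{\eps^2}{2\sigma^2}\sum_{j,l}A_{jl}^2\,\Xi(\theta_j,\theta_l)-C\big(\eps^3N+\sqrt N\big).
\]
In the double sum, replace each $\theta_j$ by the nearer of $\pm\pi\tau$. Because $\Xi$ is bounded and Lipschitz and the degrees are at most three, this changes the right-hand side by at most $C\eps^2\sum_j\delta(\theta_j)$. Since $c\delta^2-C\eps^2\delta\ge-C'\eps^4$, the total loss is $O(\eps^4N)$. The chosen signs define a cut of $G$, and \eqref{eq:Xi} gives the lower bound.

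\smallskip\noindent\textbf{$\bullet$ Rational data and conclusion.}
The diameter of $\SU(N)$ is $O(\sqrt N)$, so \eqref{eq:cut} remains valid if $p$ is moved by a distance at most one. A matrix in $\SU(N)$ with entries in $\mathbb Q(\ii)$ within this distance can be found in polynomial time as follows. Replace the diagonal entries of $e^{-\ii H_0}$ by nearby rational points of the unit circle. Replace $e^{-\ii\eps A}$ by $(\Id-\ii A')(\Id+\ii A')^{-1}$, where $A'$ is a rational symmetric approximation of $\tan(\eps A/2)$. Finally, divide one column of the resulting matrix by its determinant. Accuracy inverse polynomial in $N$ suffices at each step.

As $\min\Fs=\min\mathcal J\le CN$, an approximation of this number within the factor $1+\eps^3$ determines $\operatorname{mc}(G)$, through \eqref{eq:cut}, with error at most $C\eps N+C\eps^{-2}\sqrt N$. The coefficients in \eqref{eq:cut} are needed only to a fixed accuracy. If we fix a sufficiently small rational $\eps=\eps(\sigma)$, this error is less than $\eta_0n$ for all large $n$. Since $\operatorname{mc}(G)$ is twice the maximum cut of the given graph, the theorem follows with $\eta(\sigma)=\eps^3$.
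\end{proof}

\end{document}
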